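# Do No-Regret Corpora Mix? A Case Study in Pre-Training on Several Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Liu, Ozdaglar and Zhang showed that a model pre-trained to predict optimal actions from observations with Gaussian noise of one fixed level is a no-regret learner. Real corpora pool many sources, and we ask whether the guarantee survives pooling. It does not: two sources that each give $O(\sqrt T)$ regret can together give *linear* regret. For an arbitrary mixture of Gaussian sources, we then prove upper and lower bounds of the form $\sqrt T+\sum_{t\le T}s_t$, where $s_t$ is a worst-case posterior standard deviation of the noise precision. For isotropic noise, the model is no-regret *if and only if* the noise levels in the corpus form an interval. Its limiting regret per round is of the order of the largest gap, and every regret exponent between $1/2$ and $1$ occurs. For anisotropic noise, the obstruction is non-uniqueness of the maximum likelihood estimate. Among finite mixtures of regular log-concave noises, a single Gaussian is the only no-regret corpus. Finally, we give two changes to the corpus that provably restore no-regret behavior.

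## 1 Introduction

Large language models (LLMs) are increasingly deployed as agents that act repeatedly, and regret is a standard way to judge such agents. Park et al. (2024) observed that pre-trained LLMs often have sublinear regret, and they offered an explanation. In their model, a training document lists noisy observations of a hidden loss vector and then names the optimal action. A model that fits this corpus performs posterior sampling. With Gaussian data, posterior sampling is follow-the-perturbed-leader (FTPL). Hence training on stationary data yields $O(\sqrt T)$ regret on every bounded loss sequence.

In that theorem all documents share one noise level. Park et al. relax the prior on the hidden vector and allow text unrelated to decisions, but they keep the noise fixed. A real corpus is pooled from precise and imprecise sources, and a document need not reveal its origin. Each source alone teaches FTPL with its own learning rate, and any fixed average of no-regret algorithms is no-regret. This suggests the question:

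> *If every source in a corpus teaches a no-regret algorithm, does their union?*

**Contributions.** First, we answer the question negatively, with two noise levels and one explicit loss sequence (Proposition 1). Second, we bound the regret of an arbitrary Gaussian mixture from above and below by the model's uncertainty about the source (Theorem 1). The constants do not depend on the mixing distribution. This gives an exact criterion and sharp rates for isotropic noise (Corollary 1), and geometric conditions for anisotropic noise (Theorem 2). Third, we prove a converse to the theorem of Park et al. for corpora with finitely many sources (Theorem 3). Fourth, we show how to repair any Gaussian mixture (Proposition 2).

### 1.1 Related Work

**Posterior sampling against adversaries.** Gopalan (2013) identified Gaussian Thompson sampling with the FTPL algorithm of Kalai and Vempala (2005). Lewi et al. (2019) analyzed Thompson sampling for adversarial bit prediction, and Terenin and Negrea (2025) treated Gaussian process priors with a fixed kernel. In none of these results does the learner infer a separate noise parameter. Bubeck and Sellke (2019) gave a time-dependent prior under which regret is linear with constant probability. In contrast, our Gaussian counterexamples are assembled from stationary sources that are each no-regret.

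**Pre-training and regret.** Mohri et al. (2026) ask when quantal responses to a next-token predictor have low regret. They show that every predictor is close in total variation to a low-regret one, which switches to a Pólya urn once its regret is large. Proposition 2(a) is in the same spirit, but it only adds stationary documents and has a matching lower bound. Park and Ozdaglar (2026) study the different route of training directly on regret. To our knowledge, no earlier work determines the adversarial regret of a mixed corpus.

**Mixture priors and misspecification.** Hong et al. (2021) bound the Bayes regret of Thompson sampling with mixture priors. Honda and Takemura (2013) show that the prior on an unknown variance matters in stochastic bandits. Berk (1966) showed that a misspecified posterior can oscillate between tied models, and Grünwald and van Ommen (2017) showed how non-convex models can harm Bayesian prediction. We quantify how much an adversary gains by driving such oscillations.

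**Techniques.** Lemma 2 adapts the potential argument of Abernethy et al. (2014). Lemma 3 is modeled on the propagation of singularities along generalized characteristics (Albano and Cannarsa, 2002; Cannarsa and Cheng, 2017). Extracting a gain from a non-gradient field along closed loops is the idea behind cyclic monotonicity (Rockafellar, 1966). The non-Gaussian case of Theorem 3 adapts Gauss's characterization of the normal law (see Teicher, 1961).

## 2 Preliminaries

**Notation.** Fix $d\ge2$ and $0<a<b$. Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, of dimension $d_*=d(d+1)/2$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm. For an interval $\mathcal I$, let $\mathbb S(\mathcal I)$ be the matrices with all eigenvalues in $\mathcal I$, and put $\mathcal K=\mathbb S([a,b])$. For a distribution $\nu$ on $\mathcal K$, let $\mathrm{Var}(\nu)=\mathrm{sd}(\nu)^2=\mathbb E_\nu|\Lambda-\mathbb E_\nu\Lambda|^2$. We write $\mathcal W$ for the 1-Wasserstein distance, $\Psi$ for the standard normal distribution function, and $Z$ for a standard Gaussian vector in $\mathbb R^d$. Positive constants $c,C$ may change from line to line and never depend on time.

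### 2.1 Performance Metric: Regret

In round $t$ the learner picks a distribution $\pi_t$ over $d$ actions and then sees $\ell_t\in[-B,B]^d$. With $S_t=\sum_{u\le t}\ell_u$, its worst-case regret is
$$\mathrm{Reg}_T(B)=\sup_{\ell_1,\dots,\ell_T}\Big(\sum_{t=1}^T\langle\pi_t,\ell_t\rangle-\min_i S_{T,i}\Big).$$
The learner is *no-regret* if $\mathrm{Reg}_T(B)=o(T)$ for every $B$. It has *linear regret* if $\liminf_T \mathrm{Reg}_T(B)/T>0$ for some $B$.

### 2.2 Pre-Training on Several Sources

**Definition 1 (Corpus).** A *source* is a precision matrix $\Lambda\in\mathcal K$. A *corpus* is a distribution $\rho$ on $\mathcal K$, and $K$ denotes its closed support. A document of length $t$ is generated by drawing $\Lambda\sim\rho$, then $z\sim\mathcal N(0,\Lambda^{-1})$, and then $\ell_1,\dots,\ell_t$ independently from $\mathcal N(z,\Lambda^{-1})$. It displays $\ell_1,\dots,\ell_t$ and the label $\arg\min_i z_i$.

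The model of Park et al. is the case in which $\rho$ is a point mass at $\sigma^{-2}I_d$. As in their work, the *pre-trained model* is an exact maximizer of the population log-likelihood. That is, $\pi_{t+1}$ is the conditional law of the label given $\ell_1,\dots,\ell_t$. For real $t\ge0$ and $Q\in\mathbb S$, define
$$p_i(x,\Lambda)=\mathbb P\big(i=\arg\min_j(x+\Lambda^{-1/2}Z)_j\big),\qquad \nu_{t,Q}(d\Lambda)\propto(\det\Lambda)^{t/2}e^{-\langle Q,\Lambda\rangle/2}\rho(d\Lambda).$$

**Fact 1.** Let $Q_t=\sum_{u\le t}\ell_u\ell_u^\top-S_tS_t^\top/(t+1)$. The pre-trained model plays $\pi_{t+1}=\pi(t,S_t,Q_t)$, where
$$\pi(t,S,Q)=\int p\Big(\frac{S}{\sqrt{t+1}},\Lambda\Big)\,\nu_{t,Q}(d\Lambda).$$

*Proof.* Given $\Lambda$, the history is a centered Gaussian vector with precision $(I_t-\mathbf 1\mathbf 1^\top/(t+1))\otimes\Lambda$. So the posterior of $\Lambda$ is $\nu_{t,Q_t}$. Given $\Lambda$ and the history, $z\sim\mathcal N(S_t/(t+1),\Lambda^{-1}/(t+1))$. ∎

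We call $(t,S_t,Q_t)$ the *state*. It satisfies $0\preceq Q_t\preceq dB^2t\,I_d$ and $|Q_{t+1}-Q_t|\le 4dB^2$.

## 3 Do No-Regret Sources Mix? A Counterexample

By Fact 1, the model averages FTPL policies with weights that depend on the losses. An adversary can therefore make the model confident just before the leading action suffers, and hesitant just before it recovers.

**Proposition 1.** Let $d=2$, and let half of the corpus have noise level $\sigma=1$ and half $\sigma=2$. There is one fixed sequence with entries in $[-2.4,2.4]$ on which the regret exceeds $T/100$ for all large $T$.

*Proof.* Put $v_k=\sqrt{3k}-\sqrt{3k-3}$, and define $u_k>0$ by $2u_k^2+v_k^2=16\log2$. In the $k$-th group of three rounds, play
$$(0,v_k),\qquad(u_k,0),\qquad(-u_k,0).$$
Then $u_k\to\sqrt{8\log 2}$ and $S_t/\sqrt{t+1}\to(0,1)$. The posterior odds of $\sigma=1$ are $4^t\exp(-\frac38\mathrm{tr}\,Q_t)$. They tend to $4e^{3/8}$ before the second round of a group, and to $2e^{3/8}$ before the third.

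Source $\sigma$ plays action 1 with limiting probability $\Psi(1/(\sqrt2\sigma))$. The model's loss per group therefore tends to
$$\sqrt{8\log2}\,\Big(\frac{4e^{3/8}}{1+4e^{3/8}}-\frac{2e^{3/8}}{1+2e^{3/8}}\Big)\Big(\Psi\big(\tfrac1{\sqrt2}\big)-\Psi\big(\tfrac1{2\sqrt2}\big)\Big)>0.031.$$
The cumulative loss of action 1 stays bounded. ∎

## 4 When Do Mixed Corpora (Not) Have Regret?

The proofs for this section are deferred to Appendices A–C.

### 4.1 Regret and Uncertainty About the Source

For an interval $\mathcal I$, define
$$s_t(\mathcal I)=\sup_{M\in\mathbb S(\mathcal I)}\mathrm{sd}(\nu_{t,tM}),\qquad \Gamma_T(\mathcal I)=\sqrt T+\sum_{t=1}^Ts_t(\mathcal I).$$
Thus $s_t$ measures how unsure of the source the model can be after $t$ rounds, when $Q_t/t$ ranges over $\mathbb S(\mathcal I)$.

A source affects $p(\cdot,\Lambda)$ only through the contrast variances $\gamma_{ij}(\Lambda)=(e_i-e_j)^\top\Lambda^{-1}(e_i-e_j)$. Uncertainty between sources with equal contrast variances is harmless, so a lower bound must exclude it.

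**Assumption 1.** There are matrices $A_0,A_{ij}\in\mathbb S$ such that $\Lambda^{-1}=A_0+\sum_{i<j}\gamma_{ij}(\Lambda)A_{ij}$ for all $\Lambda\in K$.

This holds with fixed matrices for isotropic noise, for diagonal noise when $d\ge3$, and for noise with unit variances and arbitrary correlations. It also holds for any two sources that induce different policies.

**Theorem 1 (Regret of an arbitrary corpus).**

(a) For every $B$ and every open interval $\mathcal I\supset[0,dB^2]$, we have $\mathrm{Reg}_T(B)\le C\,\Gamma_T(\mathcal I)$ for all $T$.

(b) Suppose Assumption 1 holds. For every compact interval $\mathcal I\subset(0,\infty)$ there is $B_0=B_0(d,a,b,\mathcal I)$ such that $\mathrm{Reg}_T(B)\ge c\,\Gamma_T(\mathcal I)$ for all $B\ge B_0$ and all $T$.

Here $C$ depends only on $d,a,b,B,\mathcal I$, and $c$ depends only on $d,a,b,\mathcal I$ and the $A_{ij}$.

No regularity of $\rho$ is assumed. Both parts rest on Lemma 3, which says that uncertainty at one time can be traced back, undiminished, along a path of earlier states. The two parts use different intervals, but they match in all the cases of the next result.

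### 4.2 Case Study: Isotropic Noise

**Corollary 1.** Suppose every source has the form $\tau I_d$, and identify $\rho$ with the law of $\tau=\sigma^{-2}\in[a,b]$. The following hold for every $B\ge B_0(d,a,b)$.

(a) Let $\Delta$ be the length of the largest gap between points of $K$, with $\Delta=0$ if $K$ is an interval or a point. Then
$$c\Delta\le\liminf_T\frac{\mathrm{Reg}_T(B)}T\le\limsup_T\frac{\mathrm{Reg}_T(B)}T\le C\Delta,$$
where $c,C$ do not depend on $\rho$. In particular, **the model is no-regret if and only if $K$ has no gap.**

(b) Suppose $\rho$ gives mass at least $e^{-C/y}$ to the $y$-neighborhood of each of $\min K$ and $\max K$, for all $y\in(0,1]$. Then $\mathrm{Reg}_T(B)=\Theta(\Gamma_T(\mathbb R))$.

(c) The following rates hold, with constants independent of $\Delta$ and $\varepsilon$.

| Corpus $\rho$ | $\mathrm{Reg}_T(B)$ |
|---|---|
| Density on $[a,b]$ bounded away from $0$ and $\infty$ | $\Theta(\sqrt T)$ |
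| Uniform on two or more equally spaced points, with spacing $\Delta$ | $\Theta(\sqrt T+\Delta T)$ |
| Density $\propto\exp(-\lvert\tau-\tau_0\rvert^{-q})$ on $[a,b]$, with $a<\tau_0<b$ and $q>0$ | $\Theta(T^{(q+1)/(q+2)})$ |
| $\frac{1-\varepsilon}2(\delta_a+\delta_b)+\varepsilon\,\mathrm{Unif}[a,b]$, with $e^{-T}\le\varepsilon\le\frac12$ | $\Theta\big(\sqrt{T\log(T/\varepsilon)}\big)$ |

Regret is thus not monotone in the diversity of the corpus. One source gives $\sqrt T$ and two give $T$. An even grid on $[a,b]$ needs on the order of $\sqrt T$ sources to return to $\sqrt T$.

### 4.3 Anisotropic Noise

Let $f_M(\Lambda)=\langle M,\Lambda\rangle-\log\det\Lambda$, so that $\nu_{t,tM}\propto e^{-tf_M/2}\rho$. We say that $K$ has a *tie at $M$* if $f_M$ has more than one minimizer on $K$. This means that the maximum likelihood estimate of the source is not unique.

**Theorem 2.**

(a) If $K$ has no tie at any $M\succeq0$, the model is no-regret. This holds whenever $K$ is convex.

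(b) Under Assumption 1, if $K$ has a tie at some $M\succ0$, the model has linear regret. This holds whenever $K$ is not contractible.

Consequently, any two Gaussian sources either teach the same algorithm or have linear regret when pooled, whatever their positive weights.

**Example 1.** Let $d=3$, and take the covariances $\mathrm{diag}(1+y,1-y,1)$ with $|y|\le\frac12$. At $M=I_3/4$, the function $f_M$ equals $\frac14+\frac1{2(1-y^2)}+\log(1-y^2)$, which is minimized at both $y=\pm\frac12$. So a corpus supported on this whole segment has linear regret, although it has no gap. Joining the same two endpoints by a segment of *precisions* gives a no-regret corpus.

### 4.4 A Converse for Finitely Many Sources

We now allow non-Gaussian noise. Suppose there are $n$ sources of positive weight, with distinct noise densities $e^{-V_1},\dots,e^{-V_n}$ on $\mathbb R$. Each $V_k$ is convex and of polynomial growth, and $e^{-V_k}$ has mean zero and variance $\sigma_k^2$. Gaussian, Laplace and logistic noises are examples. Source $k$ draws $z\sim\mathcal N(0,\sigma_k^2I_d)$ and adds independent noise to every coordinate of every observation.

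**Theorem 3.** The pre-trained model is no-regret if $n=1$ and the noise is Gaussian. In every other case it has linear regret.

## 5 Provably Restoring No-Regret Behavior

We return to Definition 1. One can either fill in the missing sources or hide the statistic $Q_t$ from the model.

**Proposition 2.** The following hold with $C=C(d,a,b,B)$.

(a) Let $\mathcal C$ be compact and convex, with $K\subseteq\mathcal C\subseteq\mathcal K$. If $\rho\ge\varepsilon\,\mathrm{Unif}(\mathcal C)$, then $\mathrm{Reg}_T(B)\le C\sqrt{T\log(2T/\varepsilon)}$.

(b) Suppose documents and prompts display $(t,S_t)$ in place of the history. Then $\mathrm{Reg}_T(B)\le C\sqrt T$ for every corpus.

By (a), any fraction $\varepsilon=e^{-o(T)}$ of interpolating documents gives regret $o(T)$. The last row of Corollary 1(c) shows that the bound is sharp. The proof is in Appendix D.

## 6 Concluding Remarks

No-regret behavior acquired by pre-training is not preserved when corpora are pooled. The extra regret is governed by how uncertain the model can be about the source of its input. Our results have the following limitations.

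- Theorem 2 does not decide anisotropic corpora whose only ties occur at singular $M$.
- We do not track how the constants depend on $d$.
- The results concern an exactly fitted model, and the hard sequences are tuned to the corpus. We make no empirical claim about deployed LLMs.
- We do not know whether self-play between mixed-corpus models can fail to approach the set of coarse correlated equilibria.

---

## Appendix A. Basic Lemmas

**Lemma 1 (Smoothness).** Suppose the Borel sets $E,E'\subseteq\mathbb R^d$ satisfy $\mathbb P(\Lambda^{-1/2}Z\in E\triangle E')\le\delta$ for all $\Lambda\in\mathcal K$. Then $\mathbb P(\Lambda^{-1/2}Z\in E)-\mathbb P(\Lambda^{-1/2}Z\in E')$ is $C\sqrt\delta$-Lipschitz on $\mathcal K$. Moreover:

- $p$ is Lipschitz on $\mathbb R^d\times\mathcal K$;
- $p(x,\cdot)-p(x',\cdot)$ is $C|x-x'|^{1/2}$-Lipschitz on $\mathcal K$;
- $\pi(t,S,Q)$ is $C/\sqrt{t+1}$-Lipschitz in $S$ and $C$-Lipschitz in $Q$.

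*Proof.* With $Y=\Lambda^{-1/2}Z$, the gradient in $\Lambda$ is $\frac12\mathbb E[(\mathbf 1_E-\mathbf 1_{E'})(Y)(\Lambda^{-1}-YY^\top)]$. Cauchy–Schwarz gives the first claim.

The value $p_i(x,\Lambda)$ is the probability of the polyhedron $\{y:y_i+x_i\le y_j+x_j\ \forall j\}$. Replacing $x$ by $x'$ changes this polyhedron within slabs of total probability at most $C|x-x'|$. This gives the claims about $p$ and $S$. Finally, the derivative of $\pi$ in $Q$ is a covariance of bounded variables. ∎

**Lemma 2 (FTPL with changing noise).** For any distributions $\mu_t$ on $\mathcal K$, the policies $\tilde\pi_{t+1}=\int p(S_t/\sqrt{t+1},\Lambda)\,\mu_t(d\Lambda)$ have regret at most
$$C\sqrt T+C\sum_{t=1}^{T-1}\sqrt t\;\mathcal W(\mu_{t-1},\mu_t).$$

*Proof.* Let $\Phi_t(S)=\int\mathbb E\min_i(S+\sqrt{t+1}\,\Lambda^{-1/2}Z)_i\,\mu_t(d\Lambda)$. Then $\nabla\Phi_t(S_t)=\tilde\pi_{t+1}$, and Lemma 1 gives
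$$\langle\tilde\pi_{t+1},\ell_{t+1}\rangle\le\Phi_t(S_{t+1})-\Phi_t(S_t)+C/\sqrt{t+1}.$$
Since $\Lambda^{-1/2}$ is bounded and Lipschitz on $\mathcal K$, we have $|\Phi_t-\Phi_{t-1}|\le C/\sqrt t+C\sqrt t\,\mathcal W(\mu_{t-1},\mu_t)$ everywhere. Sum over $t$, using $\Phi_{T-1}(S_T)\le\min_iS_{T,i}$ and $\Phi_0(0)\ge-C$. ∎

Define $J(\nu)=\log\det\mathbb E_\nu\Lambda-\mathbb E_\nu\log\det\Lambda$. On $\mathcal K$, the Hessian of $-\log\det$ lies between $b^{-2}$ and $a^{-2}$. Therefore
$$\frac{\mathrm{Var}(\nu)}{2b^2}\le J(\nu)\le\frac{\mathrm{Var}(\nu)}{2a^2}.\tag{1}$$

**Lemma 3 (Uncertainty propagates backward).** For all real $0<h\le t$ and all $Q\in\mathbb S$, there is $\Sigma\in\mathbb S([1/b,1/a])$ such that every distribution $\mu$ on $\mathcal K$ satisfies
$$J(\nu_{t-h,\,Q-h\Sigma})\ge J(\mu)-\frac2h\,\mathrm{KL}(\mu\,\|\,\nu_{t,Q}).$$

*Proof.* Let $\phi_\Sigma(\Lambda)=\langle\Sigma,\Lambda\rangle-\log\det(\Sigma\Lambda)-d$. Minimizing over $\Sigma\succ0$ shows that $\mathbb E_\mu\phi_\Sigma\ge J(\mu)$, with equality at $\Sigma=(\mathbb E_\mu\Lambda)^{-1}$.

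Put $\mu_\Sigma=\nu_{t-h,Q-h\Sigma}$. The map $\Sigma\mapsto(\mathbb E_{\mu_\Sigma}\Lambda)^{-1}$ sends $\mathbb S([1/b,1/a])$ continuously into itself. Let $\Sigma$ be a fixed point, which exists by Brouwer's theorem.

We have $\mu_\Sigma\propto e^{h\phi_\Sigma/2}\nu_{t,Q}$. By the Gibbs variational principle, $\mu_\Sigma$ maximizes $\mathbb E_\mu\phi_\Sigma-\frac2h\mathrm{KL}(\mu\|\nu_{t,Q})$ over $\mu$. Since KL is nonnegative,
$$J(\mu_\Sigma)=\mathbb E_{\mu_\Sigma}\phi_\Sigma\ge\mathbb E_\mu\phi_\Sigma-\tfrac2h\mathrm{KL}(\mu\|\nu_{t,Q})\ge J(\mu)-\tfrac2h\mathrm{KL}(\mu\|\nu_{t,Q}).\qquad∎$$

**Lemma 4 (Concentration).**

(a) If $M_t\to M$ along a sequence $t\to\infty$, then $\nu_{t,tM_t}$ concentrates near the minimizers of $f_M$ on $K$.

(b) Let $\mathcal C$ be compact and convex, with $K\subseteq\mathcal C\subseteq\mathcal K$. Let $\Lambda_*$ minimize $f_M$ on $\mathcal C$, and put $\mathcal Z=\int e^{-t(f_M-f_M(\Lambda_*))/2}d\rho$. Then $\mathrm{Var}(\nu_{t,tM})\le 4b^2(1+\log(1/\mathcal Z))/t$.

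*Proof.* For (a), $f_{M_t}\to f_M$ uniformly on $K$. Outside any neighborhood of the minimizers, $f_M$ exceeds its minimum by a positive constant. Every ball around a minimizer has positive $\rho$-mass, so the posterior mass outside the neighborhood tends to zero.

For (b), strong convexity gives $f_M(\Lambda)-f_M(\Lambda_*)\ge|\Lambda-\Lambda_*|^2/(2b^2)$ on $\mathcal C$. So the posterior probability of $|\Lambda-\Lambda_*|^2>y$ is at most $\min\{1,\mathcal Z^{-1}e^{-ty/(4b^2)}\}$. Integrate over $y$. ∎

## Appendix B. Deferred Proof of Theorem 1

### B.1 The Upper Bound

Fix a loss sequence, extend it by zeros, and write $\nu_t=\nu_{t,Q_t}$.

**Step 1. Freezing the posterior on blocks.** For $k\ge1$ let
$$w_k=\max_{k^2\le u\le(k+1)^2}\mathrm{sd}\big(\tfrac12\nu_{k^2}+\tfrac12\nu_u\big).$$
For independent $\Lambda\sim\nu$ and $\Lambda'\sim\nu'$, we have $\mathbb E|\Lambda-\Lambda'|^2\le4\mathrm{Var}(\frac12\nu+\frac12\nu')$. Hence $\mathcal W(\nu_{k^2},\nu_u)\le2w_k$ for all $u$ in this range.

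Apply Lemma 2 with $\mu_t=\nu_{k^2}$ for $k^2\le t<(k+1)^2$. On block $k\ge1$, which has $2k+1$ rounds, Lemma 1 gives $|\pi_{t+1}-\tilde\pi_{t+1}|\le Cw_k$. The regret of the model is therefore at most
$$C\sqrt T+C\sum_{1\le k\le\sqrt T}k\,w_k.\tag{2}$$

**Step 2. Bounding $w_k$ by earlier uncertainty.** Let $t=k^2$, let $u$ attain the maximum, and put $\mu=\frac12\nu_t+\frac12\nu_u$. The function $g=\log(d\nu_u/d\nu_t)$ is $Ck$-Lipschitz in $\Lambda$. Hence
$$\mathrm{KL}(\mu\|\nu_t)\le\mathrm{KL}(\nu_u\|\nu_t)+\mathrm{KL}(\nu_t\|\nu_u)=\int g\,d(\nu_u-\nu_t)\le Ckw_k.$$

Choose $\eta\in(0,\frac12]$ with $[-2\eta/a,\;dB^2/(1-\eta)]\subset\mathcal I$. For each integer $h\in[\eta t/2,\eta t]$, the matrix $\Sigma$ from Lemma 3 satisfies $(Q_t-h\Sigma)/(t-h)\in\mathbb S(\mathcal I)$. That lemma and (1) give $w_k^2\le Cs_{t-h}(\mathcal I)^2+Cw_k/k$, and thus $w_k\le Cs_{t-h}(\mathcal I)+C/k$. Averaging over $h$, and increasing $C$ to cover small $k$, yields
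$$kw_k\le C+\frac Ck\sum_{k^2/2\le j\le k^2}s_j(\mathcal I).$$
Insert this into (2). Each $j$ receives total weight at most $C\sum_{\sqrt j\le k\le\sqrt{2j}}1/k\le 2C$, which proves (a). ∎

### B.2 The Lower Bound

For $B\geq1$, independent random signs on one action force regret $c\sqrt T$ on any learner. By taking a convex combination of the two bounds, it suffices to prove
$$\mathrm{Reg}_T(B_0)\ge c\sum_{t\le T}s_t(\mathcal I)-C\sqrt T.\tag{3}$$
The adversary will follow the path from Lemma 3 while moving around a small rectangle in $(S,Q)$.

Choose $\kappa\in(0,1)$ with $\mathcal I\cup[1/b,1/a]\subset[\kappa,1/\kappa]$, and set
$$\alpha=\kappa/4,\quad\beta=\sqrt\alpha,\quad L=2d+1,\quad B_0=\sqrt{L/\alpha},\quad R=\lceil4dB_0^2/\kappa\rceil.$$

**Step 1. Choice probabilities detect the source.** We claim that there are $\epsilon,c_1>0$ and finitely many triples $(x_\omega,i_\omega,F_\omega)_{\omega\in\Omega}$, with $x_\omega\in\mathbb R^d$, $i_\omega$ an action, $F_\omega\in\mathbb S$ and $|F_\omega|\le1$, that have the following property. Whenever $|x'_\omega-x_\omega|\le\epsilon$ for all $\omega$, the map $G(\Lambda)=\sum_\omega p_{i_\omega}(x'_\omega,\Lambda)F_\omega$ satisfies
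$$\langle G(\Lambda)-G(\Lambda'),\Lambda-\Lambda'\rangle\ge c_1|\Lambda-\Lambda'|^2\qquad(\Lambda,\Lambda'\in K).\tag{4}$$

Let $\mathcal V$ be the closure of the span of the functions $p_i(x,\cdot)$, in the Lipschitz seminorm on $\mathcal K$. Take $x_i=y$ and $x_j=0$, and send the other coordinates to $+\infty$. Lemma 1 then shows that $\Psi(-y/\sqrt{\gamma_{ij}})\in\mathcal V$. Next,
$$\gamma=4\int_0^\infty y\,\Psi(-y/\sqrt\gamma)\,dy,$$
and truncated Riemann sums of this integral converge in $C^1$ on compact subsets of $\{\gamma>0\}$. So $\gamma_{ij}\in\mathcal V$.

By Assumption 1, the map $-\sum\gamma_{ij}A_{ij}$ equals $A_0-\Lambda^{-1}$ on $K$. It satisfies (4) with constant $b^{-2}$, by strong convexity of $-\log\det$. Approximate it within $b^{-2}/3$ in Lipschitz seminorm by a finite sum of the required form. By Lemma 1, sufficiently small changes of the $x_\omega$ cost at most another $b^{-2}/3$. Rescaling gives $|F_\omega|\le1$. The construction depends only on $d,a,b$ and the $A_{ij}$.

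**Step 2. A flux inequality.** Let $\nu$ be a distribution on $K$ with $\mathrm{sd}(\nu)\ge1/r$, and put $\nu^H\propto e^{\langle H,\Lambda\rangle}\nu$. Let $U$ be uniform on the unit sphere of $\mathbb S$. We claim that any $G$ as in Step 1 satisfies
$$\mathbb E\Big\langle\int G\,d\nu^{rU},\,U\Big\rangle\ge\frac{c_1}{4d_*r}.\tag{5}$$

Let $\psi(H)=\log\int e^{\langle H,\Lambda\rangle}d\nu$. The divergence of the vector field $H\mapsto\int G\,d\nu^H$ is $\frac12\mathbb E\langle G(\Lambda)-G(\Lambda'),\Lambda-\Lambda'\rangle$, where $\Lambda,\Lambda'$ are independent draws from $\nu^H$. By (4) this is at least $c_1\mathrm{Var}(\nu^H)=c_1\,\mathrm{div}\,\nabla\psi(H)$.

Apply the divergence theorem on the ball of radius $r$, and then use convexity of $\psi$ and $\psi(0)=0$. The left side of (5) is at least
$$c_1\mathbb E\langle\nabla\psi(rU),U\rangle\ge\frac{c_1}r\mathbb E\psi(rU).$$
Put $Y=\mathrm{Var}_\nu(\langle U,\Lambda\rangle)/\mathrm{Var}(\nu)$. Then $Y\in[0,1]$ and $\mathbb EY=1/d_*$. With $\Lambda,\Lambda'$ now drawn independently from $\nu$,
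$$\psi(rU)+\psi(-rU)=\log\mathbb E_{\Lambda,\Lambda'}\cosh\langle rU,\Lambda-\Lambda'\rangle\ge\log\big(1+r^2\mathrm{Var}(\nu)Y\big)\ge Y/2.$$
Taking expectations over $U$ proves (5).

**Step 3. Steering the state.** Put $X=\max_\omega|x_\omega|+\epsilon$. Suppose $t$ is large, $|S|\le X\sqrt{t+1}$, $|w|\le\beta$ and $D\in\mathbb S([\alpha,1/\alpha])$. We construct a *move*, which is a random sequence of $L$ losses bounded by $B_0$. It surely takes the state $(t,S,Q)$ to $(t+L,S+w,Q+LD)$, and the model's expected loss during it is at least
$$\langle\pi(t,S,Q),w\rangle-C/\sqrt t.\tag{6}$$

Let
$$P=LD-ww^\top+\frac{(S+w)(S+w)^\top}{t+L+1}-\frac{SS^\top}{t+1}.$$
The last two terms sum to $O(1/\sqrt t)$, so $P\in\mathbb S([0,2L/\alpha])$ for large $t$. By the spectral theorem, $P=2\sum_{k=1}^du_ku_k^\top$ with $|u_k|\le B_0$. Play $w$, and then the pairs $(\xi_ku_k,-\xi_ku_k)$ with independent random signs $\xi_k$. The final state is as claimed.

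The state before each pair does not depend on the signs. So the first round of a pair has expected loss zero. The second has expected loss $-\frac12\langle\pi^+-\pi^-,u_k\rangle$, where $\pi^\pm$ is the policy after $\pm u_k$. These two states differ by $O(1)$ in $S$ and by $O(1/\sqrt t)$ in $Q$. Lemma 1 now gives (6).

**Step 4. One epoch.** Let $N$ satisfy $s:=s_N(\mathcal I)\ge C_1/\sqrt N$, for a large constant $C_1$. Since $s$ is bounded, this also makes $N$ large. Suppose the current time is at most $N/R$, that $S=0$, and that all past losses are bounded by $B_0$. We construct a continuation that returns to $S=0$ by time $N$ and inflicts expected loss at least
$$cNs-C\sqrt N.\tag{7}$$

*The path.* Choose $Q^*_N\in N\,\mathbb S(\mathcal I)$ with $\mathrm{sd}(\nu_{N,Q_N^*})=s$. Apply Lemma 3 repeatedly, with $h=L$ and $\mu=\nu_{t,Q^*_t}$. This defines $Q^*_t$ for $t=N-L,N-2L,\dots$, and $J$ never decreases as $t$ goes backward. By (1),
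$$\frac{Q^*_t-Q^*_{t-L}}L\in\mathbb S([\kappa,1/\kappa]),\qquad\mathrm{sd}(\nu_{t,Q_t^*})\ge\frac{as}b=:\frac1r.$$

*Reaching the path.* Let $\eta\le\kappa^2/4$ be a small positive constant, and let $t_1\ge(1-\eta)N$ be the least time with $t_1\equiv N\pmod L$. Then $Q^*_{t_1}\in\mathbb S([\kappa N/2,N/\kappa])$.

Play zeros until a time $t_0\in[N/3,N/2]$ with $t_0\equiv N\pmod L$. This leaves $Q$ unchanged, and $Q\in\mathbb S([0,\kappa N/4])$ by the choice of $R$. Since $N/4\le t_1-t_0\le N$, the matrix $D=(Q^*_{t_1}-Q)/(t_1-t_0)$ lies in $\mathbb S([\alpha,1/\alpha])$. Moves with this $D$ and $w=0$ reach $(t_1,0,Q^*_{t_1})$. By (6), their total expected loss is at least $-C\sqrt N$.

From now on, one move can change $S$ by any vector of norm at most $\beta$. It can simultaneously change the offset $Q-Q^*_t$ by any symmetric matrix of norm at most $\kappa/2$.

*The rectangle.* Draw $\omega$ uniformly from $\Omega$. Then draw $V$ from the unit sphere of $\mathbb S$, with density $1+\langle F_\omega,V\rangle$ relative to the uniform law. Let $n=\lceil8r/\kappa\rceil$, and let $S^j_\omega=\sqrt N\,x_\omega+j\beta e_{i_\omega}$ for $0\le j\le n$. In the coordinates $(S,Q-Q^*_t)$, consider the cycle
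$$(S^0_\omega,-2rV)\to(S^n_\omega,-2rV)\to(S^n_\omega,2rV)\to(S^0_\omega,2rV)\to(S^0_\omega,-2rV),$$
with each side traversed in $n$ equal moves. We have $r\le b\sqrt N/(aC_1)$. So for small $\eta$ and large $C_1$,
$$\big|S^j_\omega/\sqrt{t+1}-x_\omega\big|\le\epsilon\qquad\text{for all }\omega,\ j\text{ and }t\in[t_1,N].$$

Pick one of the $4n$ points of the cycle uniformly at random. Move there along a straight line, in a fixed number $O(\sqrt N)$ of moves. Follow the cycle for $\lfloor\eta N/(2L)\rfloor$ moves, and then return to $S=0$ in $O(\sqrt N)$ moves. For large $N$ this ends before time $N$, and $|S|\le X\sqrt{t+1}$ before every move. Entering and leaving change the total loss by $O(\sqrt N)$.

*The gain.* At each move on the cycle, the position is uniform given $(\omega,V)$. So the conditional mean of $\langle\pi,w\rangle$ at time $t$ is
$$\frac\beta{4n}\sum_{j=0}^{n-1}\Big[\pi_{i_\omega}(t,S^j_\omega,Q^*_t-2rV)-\pi_{i_\omega}(t,S^{j+1}_\omega,Q^*_t+2rV)\Big].$$
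Replacing $S_\omega^{j+1}$ by $S_\omega^j$ changes this by $O(1/\sqrt N)$.

For any bounded function $\varphi$ on the sphere, $\mathbb E[\varphi(V)-\varphi(-V)\mid\omega]=2\mathbb E_U[\langle F_\omega,U\rangle\varphi(U)]$. Also, $\nu_{t,Q-2H}=(\nu_{t,Q})^H$. Averaging over $V$ and $\omega$ therefore gives
$$\frac{\beta}{2n|\Omega|}\sum_{j=0}^{n-1}\mathbb E\Big\langle\int G_{t,j}\,d(\nu_{t,Q^*_t})^{rU},\,U\Big\rangle,$$
where $G_{t,j}$ is the map of Step 1 with $x'_\omega=S^j_\omega/\sqrt{t+1}$. By (5) and (6), each move on the cycle has expected loss at least $cs-C/\sqrt N$. Summing over the moves proves (7).

**Step 5. Concatenating epochs.** For each $j\ge0$ with $R^j\le T$, let $N_j$ maximize $s_t(\mathcal I)$ over the integers in $[R^j,R^{j+1})\cap[1,T]$. Then
$$\sum_{t\le T}s_t(\mathcal I)\le R\sum_jN_js_{N_j}(\mathcal I),\qquad\sum_j\sqrt{N_j}\le C\sqrt T.$$
Discard the indices with $s_{N_j}(\mathcal I)<C_1/\sqrt{N_j}$, which contribute $O(\sqrt T)$. Of the rest, keep the even or the odd indices, whichever contribute more. Since $N_{j-2}\le N_j/R$, their epochs can be run one after another. Play zeros after the last epoch.

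Now $S_T=0$, so the regret equals the model's total loss. By (7), its expectation is at least the right side of (3). Some realization of the sequence achieves at least the expectation. ∎

## Appendix C. Remaining Proofs for Section 4

### C.1 Proof of Corollary 1

With $m=\mathrm{tr}(M)/d$, the posterior of $\tau$ is proportional to $e^{-tg_m}\rho$, where $g_m(\tau)=\frac d2(m\tau-\log\tau)$. On $[a,b]$ we have $c\le g_m''\le C$. For $m>0$, the unconstrained minimizer of $g_m$ is $1/m$.

By Theorem 1, it suffices to estimate the posterior standard deviation of $\tau$. Lower bounds use $\mathcal I_0=[1/(2b),2/a]$. Upper bounds use a bounded interval, except in part (b).

**Part (a).** By strict convexity, the minimizers of $g_m$ on $K$ are either one point or the two ends of a gap. Lemma 4(a), applied along subsequences on which $m$ converges, gives $\limsup s_t\le C\Delta$.

Conversely, let $(u,u')$ be a gap of length $\Delta$. The posterior concentrates at $u$ when $m=1/u$, and at $u'$ when $m=1/u'$. By continuity, for large $t$ some intermediate $m$ puts mass $\frac12$ on each side. Hence $s_t(\mathcal I_0)\ge\Delta/2$.

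**Part (b).** If $m\ge2/a$, then $g_m'\ge c$ on $[a,b]$. The posterior probability of $\tau\ge\min K+t^{-1/2}+y$ is then at most $e^{C\sqrt t-cty}$, so the standard deviation is $O(t^{-1/2})$. The case $m\le1/(2b)$ is symmetric. Thus $\Gamma_T(\mathbb R)\le C\Gamma_T(\mathcal I_0)$, and the two bounds of Theorem 1 match.

**Part (c), first row.** For uniform $\rho$, the posterior is $ct$-strongly log-concave. Its variance is therefore at most $1/(ct)$, by the Brascamp–Lieb inequality. Multiplying by a density bounded above and below increases the variance by at most a constant factor.

**Second row.** Index the grid points on one side of a posterior mode by $j=0,1,\dots$. The ratio of the weights at $j+1$ and $j$ is at most $e^{-\theta j}$, where $\theta=ct\Delta^2$. Conditional on that side, $j$ is thus stochastically dominated by the law on the nonnegative integers proportional to $e^{-\theta j(j-1)/2}$. That law has second moment $O(1+1/\theta)$, so $s_t\le C(\Delta+t^{-1/2})$.

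For the lower bound, choose $m\in[1/b,1/a]$ so that $g_m$ is equal at two adjacent grid points. Both are modes, so no point has mass above $\frac12$. Two independent draws then differ with probability at least $\frac12$, and the variance is at least $\Delta^2/4$.

**Third row.** Let $t$ be large and $y=t^{-1/(q+2)}$, so that $y^{-q}=ty^2$. Let $\tau_*$ and $\mathcal Z$ be the minimizer and the integral in Lemma 4(b), for the interval $[a,b]$.

If $|\tau_*-\tau_0|\ge2y$, restrict the integral to an interval of length $1/t$ adjacent to $\tau_*$. Otherwise $\tau_*$ is interior, so $g_m'(\tau_*)=0$, and we restrict to $[\tau_0+y,\tau_0+2y]$. In both cases $\mathcal Z\ge e^{-Cty^2}$. Hence $s_t\le Cy$.

For the lower bound, choose $m$ as in part (a) so that half of the posterior lies on each side of $\tau_0$. The mass within $\delta y$ of $\tau_0$ is at most $C\mathcal Z^{-1}\exp(-\delta^{-q}ty^2)$. This tends to zero for a small constant $\delta$, so $s_t(\mathcal I_0)\ge cy$. Summing over $t$ gives the rate.

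**Fourth row.** The upper bound is Proposition 2(a). For the lower bound, we may assume $T$ is large. Take $T/2\le t\le T$, and put $y=\sqrt{\log(t/\varepsilon)/t}$, which is at most a constant.

Write $m=1/u$ with $u\in[a,b]$. The posterior mass of the atom $a$ is at least $\frac14$ when $u=a$, and at most $e^{-ct}$ when $u=b$. Choose $u$ so that this mass is exactly $\frac14$.

Suppose $u-a\le\delta y$ for a small constant $\delta$. Then $g_m(b)\ge g_m(a)$, so the atom $b$ has mass at most $\frac14$. The continuous part has mass at most
$$C\varepsilon t^{-1/2}e^{Ct(u-a)^2}\le C\varepsilon t^{-1/2}(t/\varepsilon)^{1/4}\le Ct^{-1/4}.$$
These masses sum to less than one, which is impossible. So $u-a>\delta y$.

The posterior density increases on $[a,u]$, so mass at least $\frac38$ lies above $(a+u)/2$. Hence $s_t(\mathcal I_0)\ge cy$. Summing over $t\in[T/2,T]$ gives the rate. ∎

### C.2 Proof of Theorem 2

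**Part (a).** By (2), it suffices to show that $w_k\to0$ uniformly over loss sequences bounded by $B$. Suppose not. Then there are $k\to\infty$, loss sequences, and times $u\in[k^2,(k+1)^2]$ for which $\mathrm{sd}(\frac12\nu_{k^2}+\frac12\nu_u)$ stays bounded away from zero.

Along a subsequence, $Q_{k^2}/k^2\to M\succeq0$, and then $Q_u/u\to M$ as well. By Lemma 4(a), both posteriors converge to the same point mass, which is a contradiction. If $K$ is convex, there are no ties because $f_M$ is strictly convex.

**Part (b).** Let $\Lambda_1\ne\Lambda_2$ minimize $f_M$ on $K$. Condition $\rho$ on the $\delta$-ball around each of them, and let $\mu$ be the equal mixture of the two resulting laws. For all small $\delta$ we have $J(\mu)\ge c_2$, with $c_2>0$ independent of $\delta$. Also,
$$\mathrm{KL}(\mu\|\nu_{t,tM})\le\mathrm{KL}(\mu\|\rho)+\frac t2\int\big(f_M-\min_Kf_M\big)\,d\mu\le\mathrm{KL}(\mu\|\rho)+C\delta t.$$

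Choose $\eta>0$ and a compact interval $\mathcal I\subset(0,\infty)$ such that $(1+\eta)M-\eta\Sigma\in\mathbb S(\mathcal I)$ for all $\Sigma\in\mathbb S([1/b,1/a])$. For a positive integer $u$, apply Lemma 3 with $t=(1+\eta)u$, $h=\eta u$ and $Q=tM$. By (1),
$$\frac{s_u(\mathcal I)^2}{2a^2}\ge c_2-\frac{C\delta}\eta-o(1).$$
For small $\delta$ this gives $\liminf s_u(\mathcal I)>0$. Theorem 1(b) then gives linear regret.

Finally, suppose there is no tie at any $M\succ0$. The minimizer $\hat\Lambda(M)$ is then continuous, by compactness of $K$. The map $\Lambda\mapsto\hat\Lambda(\Lambda^{-1})$ retracts the convex set $\mathcal K$ onto $K$, so $K$ is contractible. ∎

### C.3 Proof of Theorem 3

If all sources are Gaussian, apply Corollary 1(a). Otherwise, suppose that $f=e^{-V_1}$ is not Gaussian.

Then $1,V_1',x$ are linearly independent in $L^2$ of some bounded interval. So there is a bounded, compactly supported function $g$ with
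$$\int gf=\int gV_1'f=0,\qquad\int xgf=1.$$
For small $\varepsilon>0$, let $\mu_1$ have density $(1+\varepsilon g)f$, and let $\mu_2=\dots=\mu_d$ have density $f(\cdot-\varepsilon/2)$. Action 1 has mean loss $\varepsilon$, and the other actions have mean loss $\varepsilon/2$. Define the finite, convex, coercive functions
$$H_k(z)=\sum_{i=1}^d\int V_k(x-z_i)\,\mu_i(dx).$$

The function $H_1$ is strictly convex, because the densities are positive and $V_1$ is not affine. Since $\int V_1'f=0$, its gradient vanishes at $z^*=(0,\varepsilon/2,\dots,\varepsilon/2)$. This minimizer lies in the open set $O=\{z:z_1<\min_{i>1}z_i\}$.

We use a standard fact. If finite convex functions converge pointwise to a finite coercive function, then their minimum values converge and their minimizers approach those of the limit. At $\varepsilon=0$, Gibbs' inequality gives $\min H_k>\min H_1$ for $k\ne1$, since no translate of $e^{-V_k}$ equals $f$. By the fact, this persists for some small $\varepsilon>0$, which we now fix.

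Replace each $\mu_i$ by the empirical measure of $N$ independent draws. By the law of large numbers and the same fact, some finite sample has all three of these properties:

- $\min H_k>\min H_1$ for every $k\ne1$;
- all minimizers of $H_1$ lie in $O$;
- the mean loss of action 1 exceeds that of action 2 by at least $\varepsilon/4$.

Play this sample periodically. After $t$ rounds, the likelihood of $(k,z)$ is $\exp(-N\lfloor t/N\rfloor H_k(z))$ times one of finitely many positive, bounded, continuous functions. The posterior probability of $\{k=1,\ z\in O\}$ therefore tends to one. Thus $\pi_t\to e_1$, and the regret is at least $(\varepsilon/4-o(1))T$. ∎

## Appendix D. Deferred Proof of Proposition 2

**Part (a).** Let $M\in\mathbb S(\mathcal I)$, where $\mathcal I=(-1,dB^2+1)$. In the notation of Lemma 4(b), the set $\Lambda_*+(\mathcal C-\Lambda_*)/t$ has $\rho$-mass at least $\varepsilon t^{-d_*}$. On this set, $t(f_M-f_M(\Lambda_*))\le C$. So $\mathcal Z\ge c\varepsilon t^{-d_*}$, and hence $s_t(\mathcal I)\le C\sqrt{\log(2t/\varepsilon)/t}$. Now apply Theorem 1(a).

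**Part (b).** Given $\Lambda$, the sum $S_t$ is sufficient for $z$ and has law $\mathcal N(0,t(t+1)\Lambda^{-1})$. The model therefore plays the policy of Lemma 2 with $\mu_0=\rho$ and
$$\mu_t=\nu_{1,P_t},\qquad P_t=\frac{S_tS_t^\top}{t(t+1)}.$$
For bounded losses, $|P_{t+1}-P_t|\le C/t$. Hence $\mathcal W(\mu_t,\mu_{t+1})\le C/t$, and Lemma 2 gives regret at most $C\sqrt T$. ∎
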